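# A Short Convergence Proof for Gram–Schmidt Quasi-Newton Methods in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Moraru's methods solve an equality constrained problem through quadratic programs whose matrices are built from gradient differences by a Gram–Schmidt process. We derive their local convergence from one identity and a continuity argument. We assume twice continuously differentiable data, independent constraint gradients, the second-order sufficient condition, and small difference increments tending to zero. The penalty weight, where one is used, must make the augmented Hessian positive definite and be constant or slowly varying. The sequence $\{x_k\}$ is then one-step superlinearly convergent, which implies Moraru's two-step rate. An example shows that the two-step rate can fail under his optional adaptive rule for the weight.

Key words: Quasi-Newton methods, Sequential quadratic programming, Conjugate directions, Superlinear convergence.

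## 1 Introduction

We are concerned with computing a local solution $x_*\in R^n$ of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $h=(h_1,\dots,h_m)^T$. Write $z=(x,\lambda)$ and $L(z)=f(x)+\lambda^Th(x)$, and let $\nabla h(x)$ be the $m\times n$ Jacobian matrix. Vector norms are Euclidean and matrix norms are the induced ones. Our standing assumptions are those of Moraru [1]:

1) $f$ and $h$ are twice continuously differentiable in an open ball $U$ centred at $x_*$;

2) $J=\nabla h(x_*)$ has rank $m$;

3) $h(x_*)=0$ and $\nabla_xL(z_*)=0$, where $z_*=(x_*,\lambda_*)$;

4) $H=\nabla^2_{xx}L(z_*)$ is positive definite on $\ker J$.

Given $x_k$ and a symmetric matrix $A_k$, the next iterate $z_{k+1}$ consists of the minimizer and the multiplier of the quadratic program

$$\begin{aligned}&\text{minimize } \tfrac12(x-x_k)^TA_k(x-x_k)+\nabla f(x_k)^T(x-x_k)\\&\text{subject to } h(x_k)+\nabla h(x_k)(x-x_k)=0.\end{aligned}\tag{2}$$

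Three choices of $A_k$ are studied in [1]. The first is $M(z_k,D)$, where

$$M(z,D)=\nabla^2_{xx}L(z)+\nabla h(x)^TD\nabla h(x) \tag{3}$$

and the weight $D$ makes $M(z_*,D)$ positive definite. The second and main choice is a Gram–Schmidt approximation of (3) that uses only first derivatives. The third applies the Gram–Schmidt process in the tangent space alone. The main result of [1] is local convergence with

$$\|x_{k+1}-x_*\|\le\mu_k\|x_{k-1}-x_*\|,\qquad \mu_k\to0. \tag{4}$$

The argument in [1] has three stages. Convergence comes from a block inversion formula, a spectral radius computation and Ostrowski's theorem. The rate comes from a criterion of Powell [2]. The matrices are handled by asymptotic conjugacy estimates modelled on [3, 4], approximate secant equations and a lemma from [5]. (We rely on [1] for its account of [3–5].) The second stage can be replaced by the criterion of Boggs, Tolle and Wang [6], which gives a one-step rate and has a short proof by Stoer and Tapia [7]; see [8, 9] for extensions. Such criteria concern sequences already known to converge, so they leave the other two stages in place.

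The proof below uses none of these results. One identity for the error gives convergence and its rate together (Section 2). The increments cancel from the Gram–Schmidt formulas, so $A_k$ is a continuous function of recent data and need only be computed at the solution (Sections 3 and 4). The ingredients are classical. The identity is a form of the usual error calculation for Newton-type methods (compare [10, §12.4]). Expansion in a conjugate basis is found in [11], and the view of a finite-difference Gram–Schmidt process as a perturbation of the exact one is found in Hestenes [12]. Our contribution is to reduce the whole theorem to them.

One qualification is necessary. Besides a fixed weight, [1] allows a new weight for each direction, for example by its rule (16). In that generality (4) is false, as we show at the end of Section 3. We prove the theorem for fixed weights and, more generally, for slowly varying ones.

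## 2 The iteration and its basic property

Let $\mathcal B$ be a nonempty compact set of symmetric matrices of the form

$$B=H+J^TC,\qquad C\in R^{m\times n}. \tag{5}$$

The principal example is $B=M(z_*,D)$, for which $C=DJ$. Since $C=(JJ^T)^{-1}J(B-H)$, the number $c=1+\max_{B\in\mathcal B}\|C\|$ is finite.

**Lemma 1.** *For every $\varepsilon>0$ there is $\rho>0$ with the following property. If $\|x_k-x_*\|\le\rho$ and the symmetric matrix $A_k$ is within $\rho$ of $\mathcal B$, then (2) has a unique minimizer and multiplier, and*

$$\|x_{k+1}-x_*\|\le\varepsilon\|x_k-x_*\|,\qquad \|z_{k+1}-z_*\|\le c\|x_k-x_*\|. \tag{6}$$

*Proof.* Let $W$ be the set of pairs $(x,A)$, with $x\in U$ and $A$ symmetric, such that $\nabla h(x)$ has rank $m$ and $A$ is positive definite on $\ker\nabla h(x)$. The last condition says that $\max\{u^TAu,\|\nabla h(x)u\|\}>0$ on the compact unit sphere, so $W$ is open. By 2), 4) and (5), it contains $\{x_*\}\times\mathcal B$. On $W$ the matrix

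$$K(x,A)=\begin{bmatrix}A&\nabla h(x)^T\\ \nabla h(x)&0\end{bmatrix}$$

is nonsingular: a null vector $(u,\nu)$ has $\nabla h(x)u=0$ and $u^TAu=0$, whence $u=0$ and then $\nu=0$.

For $(x_k,A_k)=(x,A)\in W$, problem (2) is strictly convex on its nonempty feasible set, and $z_{k+1}$ is the unique solution of

$$K(x,A)z_{k+1}=\begin{bmatrix}Ax-\nabla f(x)\\ \nabla h(x)x-h(x)\end{bmatrix}.$$

Let $\bar H(x)$ and $\bar J(x)$ be the averages of $\nabla^2_{xx}L(\cdot,\lambda_*)$ and $\nabla h$ over the segment from $x_*$ to $x$. By 3),

$$\nabla_xL(x,\lambda_*)=\bar H(x)(x-x_*),\qquad h(x)=\bar J(x)(x-x_*).$$

Subtracting $K(x,A)z_*$ from both sides of the linear system therefore gives

$$z_{k+1}-z_*=T(x,A)(x-x_*),\qquad T(x,A)=K(x,A)^{-1}\begin{bmatrix}A-\bar H(x)\\ \nabla h(x)-\bar J(x)\end{bmatrix}. \tag{7}$$

The function $T$ is continuous on $W$, and for $B\in\mathcal B$,

$$T(x_*,B)=\begin{bmatrix}B&J^T\\J&0\end{bmatrix}^{-1}\begin{bmatrix}J^TC\\0\end{bmatrix}=\begin{bmatrix}0\\C\end{bmatrix}.$$

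Hence, within some fixed distance of the compact set $\{x_*\}\times\mathcal B$, the upper block of $T$ has norm less than $\varepsilon$ and $\|T\|<c$. This is (6). ∎

## 3 The quasi-Newton algorithms and their convergence

Let $\mathcal D$ be a nonempty compact set of symmetric $m\times m$ matrices such that $M(z_*,D)$ is positive definite for every $D\in\mathcal D$. A fixed weight corresponds to $\mathcal D=\{D\}$.

We recall the construction in [1, Section 3]. Choose a basis $v_1,\dots,v_n$ of $R^n$, increments $\eta_j\ne0$ and weights $D_j\in\mathcal D$. The indices are divided into cycles of length $n$, and $s\in\{0,\dots,n-1\}$ denotes the remainder of $k$ modulo $n$. At iteration $k$, a direction $r_j$ with $j\le k$ is paired with the difference vector

$$e_{jk}=\nabla_xL(x_j+r_j,\lambda_k)-\nabla_xL(x_j,\lambda_k)+\nabla h(x_k)^TD_j\,[h(x_j+r_j)-h(x_j)]. \tag{8}$$

The new direction and the new matrix are

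$$r_k=\eta_k\Big(v_{s+1}-\sum_{j=k-s}^{k-1}\frac{v_{s+1}^Te_{jk}}{r_j^Te_{jk}}\,r_j\Big),\qquad A_k=\sum_{j=k-n+1}^{k}\frac{e_{jk}e_{jk}^T}{r_j^Te_{jk}}. \tag{9}$$

The start is left unspecified in [1]. We take starting points $z_{-n},\dots,z_0$, which may all coincide, compute $r_k$ for $k\ge-n$, and solve (2) for $k\ge0$.

The matrix $A_k$ is determined by $s$ and by the triples $(z_j,\eta_j,D_j)$ of the current and previous cycles, that is, those with $k-s-n\le j\le k$. We call these triples the *data* of iteration $k$.

**Lemma 2.** *For every $\rho>0$ there is $\delta>0$, independent of $k\ge0$, with the following property. If the data of iteration $k$ satisfy*

$$\|z_j-z_*\|\le\delta,\qquad 0<|\eta_j|\le\delta,\qquad\|D_j-D_k\|\le\delta,$$

*then $A_k$ is defined, the denominators in (9) are positive, and $\|A_k-M(z_*,D_k)\|\le\rho$.*

*Proof.* Put $r_j=\eta_jp_j$ and $e_{jk}=\eta_jg_{jk}$. Formulas (8) and (9) become

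$$g_{jk}=\int_0^1\big[\nabla^2_{xx}L(x_j+t\eta_jp_j,\lambda_k)+\nabla h(x_k)^TD_j\nabla h(x_j+t\eta_jp_j)\big]p_j\,dt, \tag{10}$$

$$p_k=v_{s+1}-\sum_{j=k-s}^{k-1}\frac{v_{s+1}^Tg_{jk}}{p_j^Tg_{jk}}\,p_j,\qquad A_k=\sum_{j=k-n+1}^{k}\frac{g_{jk}g_{jk}^T}{p_j^Tg_{jk}}. \tag{11}$$

In this form they also make sense for zero increments.

Call the data *exact* if $z_j=z_*$, $\eta_j=0$ and $D_j=D$ for all $j$, with some $D\in\mathcal D$. For exact data, (10) reads $g_{jk}=Mp_j$, where $M=M(z_*,D)$. The recursion in (11) is then ordinary Gram–Schmidt orthogonalization of $v_1,\dots,v_n$ in the inner product $u^TMv$. Both cycles produce the same $M$-orthogonal basis $q_1,\dots,q_n$, and all denominators are positive. Any $n$ consecutive directions include each $q_i$ once, so

$$A_k=\sum_{i=1}^n\frac{Mq_iq_i^TM}{q_i^TMq_i}=M. \tag{12}$$

The last equality holds because both sides send every $q_i$ to $Mq_i$.

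For each of the $n$ values of $s$, the matrix $A_k$ is computed from the data by a fixed finite sequence of arithmetic operations and integrals (10). By 1), each integral is continuous in all its arguments while the points involved stay in $U$. At exact data these points equal $x_*$ and the denominators are positive. Thus $A_k-M(z_*,D_k)$ is defined and continuous, with positive denominators, on an open set containing all exact data. The exact data form a compact set on which this function vanishes, and the lemma follows. ∎

**Theorem 1.** *Let 1)–4) hold, and let $\mathcal D$ and $v_1,\dots,v_n$ be as above. There are $\delta_0>0$ and $c\ge1$ with the following property. Suppose that the starting points are within $\delta_0$ of $z_*$, and that the sequences $|\eta_j|>0$ and $\|D_{j+1}-D_j\|$ are bounded by $\delta_0$ and tend to zero. Then the method (2), (8), (9) is well defined, every $A_k$ is positive definite, $z_k\to z_*$, and $A_k-M(z_k,D_k)\to0$. Moreover,*

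$$\|x_{k+1}-x_*\|\le\varepsilon_k\|x_k-x_*\|,\qquad\|z_{k+1}-z_*\|\le c\|x_k-x_*\|,\qquad\varepsilon_k\to0. \tag{13}$$

*In particular, (4) holds with $\mu_k=\varepsilon_k\varepsilon_{k-1}$.*

*The same conclusions hold for $A_k=M(z_k,D_k)$, with arbitrary $D_k\in\mathcal D$, whenever $\|z_0-z_*\|\le\delta_0$.*

*Proof.* Apply Lemma 1 with $\mathcal B=\{M(z_*,D):D\in\mathcal D\}$ and $\varepsilon=1/2$. Decrease the resulting $\rho$ so that all symmetric matrices within $\rho$ of $\mathcal B$ are positive definite. For this $\rho$ take $\delta\le\rho$ from Lemma 2, and put $\delta_0=\delta/(2nc)$. The conditions of Lemma 2 on increments and weights then hold at every iteration.

Suppose that $\|z_j-z_*\|\le\delta$ for all $j\le k$ and that $\|x_k-x_*\|\le\delta_0$, as is true for $k=0$. By Lemma 2, $A_k$ is defined and within $\rho$ of $\mathcal B$. By Lemma 1,

$$\|x_{k+1}-x_*\|\le\tfrac12\|x_k-x_*\|,\qquad\|z_{k+1}-z_*\|\le c\|x_k-x_*\|\le\delta.$$

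By induction these inequalities hold for all $k\ge0$, so $z_k\to z_*$.

Consequently, for any $\rho>0$, Lemma 2 applies for all large $k$. Hence $A_k-M(z_*,D_k)\to0$, and so $A_k-M(z_k,D_k)\to0$. In turn, for any $\varepsilon>0$, Lemma 1 applies for all large $k$. This gives (13).

For $A_k=M(z_k,D_k)$, replace Lemma 2 by the fact that $M(z,D)\to M(z_*,D)$ as $z\to z_*$, uniformly in $D\in\mathcal D$. ∎

This completes the proof of the main result. The next two remarks recover supplementary statements of [1].

*Remark 1.* In the norm $\|z\|_\theta=\|x\|+\theta\|\lambda\|$, (13) gives

$$\|z_{k+1}-z_*\|_\theta\le(\varepsilon_k+c\theta)\|z_k-z_*\|_\theta .$$

Since $\theta>0$ is arbitrary, $\{z_k\}$ converges faster than every geometric sequence, as in [1, Lemma 1].

Suppose also that $D_j=D$, that $\nabla^2_{xx}L(\cdot,\lambda_*)$ is Lipschitz, and that $0<c_0\le|\eta_{j+1}/\eta_j|\le1$. Then (10) gives $g_{jk}=Mp_j+O(\delta)$. The operations in (11) are smooth at their exact values, so Lemma 2 holds with $\rho=O(\delta)$. The increments decay at most geometrically, so the data of iteration $k$ are within $O(|\eta_k|)$ of exact data. Therefore $\|A_k-M(z_k,D)\|=O(|\eta_k|)$, which is estimate (21) of [1].

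*Remark 2.* Lemma 2 uses only two properties of (10): it is continuous, and it equals $Mp_j$ at exact data. Theorem 1 therefore remains true if the stored vector $e_{jj}$ replaces $e_{jk}$. It also remains true for the alternative in [1] that takes differences of $\nabla_x\Psi$, where $\Psi=L+\frac12h^TD_jh$. Indeed, $\nabla^2_{xx}\Psi$ is continuous and equals $M(z_*,D_j)$ at $z_*$.

*Example (the restriction on the weights cannot be dropped).* Rule (16) of [1] takes $D_j=\sigma_jI$ with

$$\sigma_j=\gamma-\frac{r_j^T[\nabla_xL(x_j+r_j,\lambda_k)-\nabla_xL(x_j,\lambda_k)]}{[h(x_j+r_j)-h(x_j)]^T\nabla h(x_k)r_j}, \tag{14}$$

where $\gamma>0$ is any number that makes $\sigma_j$ positive. For $x=(\alpha,\beta)^T$ let $f(x)=\alpha^2$ and $h(x)=\alpha+\beta$. Then $z_*=0$, $H=\operatorname{diag}(2,0)$ and $J=(1,1)$. Conditions 1)–4) hold, and $H+\sigma J^TJ$ is positive definite for every $\sigma>0$.

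Take the coordinate basis and $\gamma=3$, so that $\sigma_j=3-p_j^THp_j/(Jp_j)^2$. Whatever the iterates and increments, every cycle gives the following values.

| $s$ | $p^T$ | $\sigma$ | $g^T$ | $p^Tg$ |
|---|---|---|---|---|
| 0 | $(1,\,0)$ | $1$ | $(3,\,1)$ | $3$ |
| 1 | $(-1/3,\,1)$ | $5/2$ | $(1,\,5/3)$ | $4/3$ |

For the tangent vector $q=(1,-1)^T$ we obtain $q^TA_kq=\frac43+\frac13=\frac53$. If $x_k=tq$, the step in (2) is $\tau q$, where $\tau$ minimizes $\frac56\tau^2+2t\tau$. Thus $\tau=-\frac65t$ and

$$x_{k+1}=-\tfrac15x_k .$$

So (4) fails for every feasible $x_0\ne x_*$, however close to the solution.

## 4 A second construction of the matrices

The method of [1, Section 4] needs no weight. Let $d=n-m\ge1$, and fix $m$ columns of $J$ that form a nonsingular matrix. For $x$ near $x_*$, solve $\nabla h(x)v=0$ for the corresponding $m$ variables, setting one of the remaining variables to 1 and the others to 0. This gives a basis $v_1(x),\dots,v_d(x)$ of $\ker\nabla h(x)$, which is continuous in $x$ by Cramer's rule. Now use (8) and (9) with $D_j=0$, with cycles and sums of length $d$ in place of $n$, and with $v_{s+1}(x_k)$ in place of $v_{s+1}$.

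**Theorem 2.** *Let 1)–4) hold. Suppose that the starting points are sufficiently close to $z_*$, and that the nonzero increments are sufficiently small and tend to zero. Then this method is well defined, every $A_k$ is positive semidefinite, $z_k\to z_*$, and (13) and (4) hold.*

*Proof.* At exact data, now with $D=0$, the recursion in (11) orthogonalizes a basis of $\ker J$ with respect to $u^THv$. By 4), this is an inner product on $\ker J$. We obtain an $H$-orthogonal basis $q_1,\dots,q_d$ of $\ker J$, positive denominators, and in place of (12),

$$A_k=B:=\sum_{i=1}^{d}\frac{Hq_iq_i^TH}{q_i^THq_i}.$$

Since $Bq_i=Hq_i$, the symmetric matrix $B-H$ vanishes on $\ker J$. Its range therefore lies in $(\ker J)^\perp$, which is the range of $J^T$. So $B$ has the form (5).

The continuity argument of Lemma 2 now applies with $B$ in place of $M(z_*,D_k)$, and the positive denominators make $A_k$ positive semidefinite. The induction in Theorem 1 does not use positive definiteness on $R^n$. With $\mathcal B=\{B\}$ it gives $z_k\to z_*$, then $A_k\to B$, and then (13). ∎

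*Remark 3.* The proof is unchanged if all $d$ directions are rebuilt at each iteration from the basis at $x_k$, since exact data give the same $B$. If $m=n$, it applies with $A_k=B=0$.

## References

[1] Moraru V. Quasi-Newton methods for solving nonlinear programming problems. *Computer Science Journal of Moldova* (received 15 December 1995).

[2] Powell M.J.D. Algorithms for nonlinear constraints that use Lagrangian functions. *Mathematical Programming*, vol.14, 1978.

[3] Danilin Yu.M. Conjugate direction methods which do not require solving one-dimensional minimization problems. *Dokl. Akad. Nauk SSSR*, vol.218, No.3, 1974, p.513–516 (Russian).

[4] Bulanyi A.P., Danilin Yu.M. Quasi-Newton minimization algorithms based on the construction of conjugate vector systems. *Zh. Vychisl. Mat. Mat. Fiz.*, vol.18, No.4, 1978, p.877–885 (Russian).

[5] Pshenichnyi B.N., Danilin Yu.M. *Numerical methods in extremal problems*. Moscow, 1975.

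[6] Boggs P.T., Tolle J.W., Wang P. On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control Optim.*, vol.20, 1982, p.161–171.

[7] Stoer J., Tapia R.A. On the characterization of q-superlinear convergence of quasi-Newton methods for constrained optimization. *Mathematics of Computation*, vol.49, 1987, p.581–584.

[8] Fernández D., Izmailov A.F., Solodov M.V. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. *SIAM J. Optim.*, vol.20, 2010, p.3312–3334.

[9] Wu Y., Wang Y., Hu Y. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

[10] Fletcher R. *Practical methods of optimization*, 2nd edition. Wiley, Chichester, 1987.

[11] Hestenes M.R., Stiefel E. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, vol.49, No.6, 1952, p.409–436.

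[12] Hestenes M.R. *Conjugate direction methods in optimization*. Springer, New York, 1980.
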